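\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pf}{{\em Proof}: }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}
\newcommand{\DEC}{\mathrm{DEC}}
\newcommand{\INT}{\mathrm{INT}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}

\title{\LARGE\bf Generation of Optimal and Near-Optimal Reductions of Distributions, with Conditionally Tight Verification Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reduction replaces the decomposability test for a distribution by tests for several smaller distributions. It is optimal if it has the least width and, subject to that, the least height. We give a polynomial time algorithm that generates a reduction of the least width $\kappa$ for every reducible distribution. The output is optimal if $\kappa=2$. Otherwise its height is within a factor $3(\kappa-1)$ of the optimum. Exact optimization is NP-hard when $\kappa$ is unbounded. We then compare reductions with arbitrary verification algorithms, taking $\kappa$ to be the size of the distribution if it has no reduction. For every fixed distribution with $\kappa\geq3$, verifying the decomposability of an $m$-state deterministic automaton is linear time equivalent to testing intersection emptiness of $\kappa+1$ such automata. The exponent in the $\mathcal O(m^{\kappa+1})$ bound is therefore optimal under the Strong Exponential Time Hypothesis. For $\kappa=2$, which includes conditional decomposability, we improve the cubic bound to an almost quadratic one.
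\end{abstract}

\section{Introduction}
A language $L\subseteq\Sigma^*$ is {\em decomposable} with respect to a distribution $\Delta=(\Sigma_1,\ldots,\Sigma_n)$ when it can be recovered, as a synchronous product, from its projections onto the $\Sigma_i$. This property is basic to the supervisory control of concurrent systems~\cite{WH91}. If $L$ is given by a deterministic finite automaton (DFA) with $m$ states, the direct test takes time $\mathcal O(m^{n+1})$ for fixed $\Delta$. The problem is PSPACE-complete when $\Delta$ is part of the input~\cite{A06}. Komenda, Masopust and van Schuppen~\cite{KMS12} gave an $\mathcal O(n|\Sigma|m^3)$ test for conditional decomposability, the case where all pairs of sub-alphabets have the same intersection.

Lin, Ware, Su and Wonham~\cite{LWSW} generalized that result by introducing {\em reductions}, which are sets of smaller distributions jointly equivalent to $\Delta$. The largest size in a reduction, its {\em width}, determines the exponent of the resulting test. The number of distributions, its {\em height}, is the number of tests to be run. Lin, Masopust, Wonham and Su~\cite{LMWS} studied how to generate an optimal reduction (their Technical Problem~3). Their backtracking procedure is sound, but it carries no guarantee of success, of polynomial running time, or of the width and height obtained. They also proved that ring-like distributions have no reduction~\cite[Theorem~31]{LMWS}. This leaves open whether some other method could verify such distributions faster.

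Let $\kappa$ be the least width of a reduction of $\Delta$, or $n$ if there is none. Our contributions are as follows.
\begin{itemize}
\item For every reducible $\Delta$ we generate a reduction of width $\kappa$ in polynomial time. It is optimal if $\kappa=2$, and its height is always at most $3(\kappa-1)$ times the optimum (Theorem~\ref{thm:gen}).
\item Generating an optimal reduction is NP-hard when $\kappa$ is unbounded (Theorem~\ref{thm:np}).
\item For every fixed $\Delta$ with $\kappa\geq3$, decomposability verification and intersection emptiness for $\kappa+1$ DFAs reduce to each other in linear time (Theorem~\ref{thm:equiv}). Under the Strong Exponential Time Hypothesis (SETH), no algorithm has an exponent below $\kappa+1$. In particular, under SETH the direct test has the optimal exponent for every ring.
\item For $\kappa=2$ the exponent drops from $3$ to $2$ (Theorem~\ref{thm:two}). Unless the sub-alphabets are pairwise disjoint, this is optimal under the $k$-Cycle Hypothesis.
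\item Under the Exponential Time Hypothesis (ETH), a class of distributions admits polynomial time verification if and only if $\kappa$ is bounded on it (Corollary~\ref{cor:class}).
\end{itemize}

The closest other work concerns join dependencies in databases. Gyssens and Paredaens~\cite{GP84} decomposed them along {\em hinges}. Gyssens~\cite{G86} showed that this minimizes the size of the largest piece, which he called the degree of cyclicity; see also~\cite{JCG94}. Our block trees and Proposition~\ref{prop:width} are the language counterparts of those results, and we use them as tools. The new results concern the height and the cost of verification.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:basic} gives lower bounds on width and height. Section~\ref{sec:gen} presents the generation algorithm, and Section~\ref{sec:ver} treats verification. Section~\ref{sec:con} concludes.

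\section{Preliminaries}
\label{sec:pre}
We write $[1,n]$ for $\{1,\ldots,n\}$, $\varepsilon$ for the empty string and $P_X$ for the projection onto $X^*$. Logarithms have base~2, and running times refer to a word RAM.

A {\em cover} is a tuple of subsets of $\Sigma$, its {\em members}, whose union is $\Sigma$. A {\em distribution} is a cover whose members are non-empty and pairwise incomparable. The order of the members is ignored. For a cover $\Gamma$, let
\[
L^\Gamma=\{w\in\Sigma^*\mid P_X(w)\in P_X(L)\text{ for all }X\in\Gamma\}.
\]
We say that $L$ is {\em $\Gamma$-decomposable} if $L^\Gamma=L$. Deleting non-maximal members does not change $L^\Gamma$. We write $\Gamma\leq\Gamma'$ if each member of $\Gamma$ lies in a member of $\Gamma'$. In that case $L\subseteq L^{\Gamma'}\subseteq L^\Gamma$.

The next two lemmas are stated in~\cite{LMWS} for distributions. They extend to covers by deleting non-maximal members.

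\begin{lemma}[{\cite{LWSW}, \cite[Lemma~5]{LMWS}}]
\label{lem:order}
$\Gamma\leq\Gamma'$ if and only if every $\Gamma$-decomposable language is $\Gamma'$-decomposable.
\end{lemma}

\begin{lemma}[{Substitution, \cite[Lemma~34]{LMWS}}]
\label{lem:sub}
Let $L$ be decomposable with respect to $\Gamma$ and $\Gamma'$. Suppose that $X\in\Gamma$ contains every symbol shared by two members of $\Gamma'$. Then $L$ is decomposable with respect to the cover obtained from $\Gamma$ by replacing $X$ with the sets $X\cap Y$, $Y\in\Gamma'$.
\end{lemma}

Fix a distribution $\Delta=(\Sigma_1,\ldots,\Sigma_n)$ with $n\geq2$. A family of covers is {\em equivalent} to $\Delta$ if the languages decomposable with respect to all of them are exactly the $\Delta$-decomposable ones. A {\em reduction} is an equivalent set $\mathcal P$ of at least two distributions, each of size less than $n$. It is {\em optimal} if it has the least width and, among the reductions of that width, the least height.

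By Lemma~\ref{lem:order}, $\Delta\leq\Delta'$ for all $\Delta'\in\mathcal P$, and no other single distribution is equivalent to $\Delta$. Hence any equivalent family of covers of size less than $n$ becomes a reduction once non-maximal members and repetitions are deleted.

Two symbols are {\em adjacent} for a cover if some member contains both. Connectedness and components of a subset of $\Sigma$ refer to the induced subgraph of this graph. The cover is $\Delta$ unless stated otherwise. For $C\subseteq\Sigma$, let $N(C)$ be the set of symbols outside $C$ that are adjacent to a symbol of $C$, and let
\[
E(C)=\{i\in[1,n]\mid\Sigma_i\cap C\neq\varnothing\}.
\]
Two sets $C,C'$ {\em touch} if $E(C)\cap E(C')\neq\varnothing$. For $B\subseteq[1,n]$, let $\Sigma_B=\bigcup_{i\in B}\Sigma_i$, and let $\Delta[B]$ be the distribution $(\Sigma_i)_{i\in B}$ of $\Sigma_B$.

\section{Some Basic Results}
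\label{sec:basic}
\subsection{Block Trees}
Call $B\subseteq[1,n]$, and also $\Delta[B]$, {\em prime} if $|B|\geq2$ and $\Sigma_B-\Sigma_u$ is connected for $\Delta[B]$ for every $u\in B$. A {\em block tree} is a tree whose nodes are the indices $1,\ldots,n$ and some prime sets, called {\em blocks}. Its edges join each block to its elements. We require that $\Sigma_i\cap\Sigma_j\subseteq\Sigma_l$ whenever the index $l$ lies on the path between $i$ and $j$.

\begin{lemma}
A block tree can be computed in polynomial time.
\end{lemma}
\pf If the index set $I$ is prime, use one block. Otherwise some $\Sigma_I-\Sigma_u$ splits into non-empty sets $X_1,X_2$ that do not touch in $\Delta[I]$. By incomparability, each $\Sigma_i$ with $i\in I-\{u\}$ meets exactly one of them. Let $I_c$ consist of $u$ and the indices whose sub-alphabets meet $X_c$. Recurse on $I_1$ and $I_2$, and glue the two trees at $u$. The path condition is preserved because $\Sigma_{I_1}\cap\Sigma_{I_2}=\Sigma_u$. There are fewer than $n$ splits. \epf

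Fix a block tree, and let $\kappa$ be the largest size of a block. Proposition~\ref{prop:width} will show that this agrees with the definition in the Introduction.

Deleting a block $B$ from the tree leaves one {\em branch} for each $i\in B$. Let $\Sigma^B_i$ be the union of the sub-alphabets in branch $i$, and let $\Delta_B=(\Sigma^B_i)_{i\in B}$. The path condition gives
\begin{equation}
\Sigma^B_i\cap\Sigma^B_j=\Sigma_i\cap\Sigma_j\qquad(i,j\in B,\ i\neq j).
\label{eq:branch}
\end{equation}
Consequently, if a connected set $D$ avoids $\Sigma_B$, then $E(D)$ lies in one branch. Also $\Sigma^B_i\cap\Sigma_B=\Sigma_i$, so
\begin{equation}
L^\Delta=L^{\Delta[B]}\qquad\text{for all }L\subseteq\Sigma_B^*.
\label{eq:restrict}
\end{equation}

\begin{lemma}
\label{lem:blocks}
The family of all $\Delta_B$ is equivalent to $\Delta$.
\end{lemma}
\pf We have $\Delta\leq\Delta_B$ for all $B$. Conversely, let $L$ be decomposable with respect to every $\Delta_B$. Grow a subtree from the index $1$, one block at a time. For its index set $I$, let $\Gamma_I$ merge each sub-alphabet into that of the nearest index in $I$. Initially $\Gamma_I=(\Sigma)$.

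Suppose that $B$ is attached at $u\in I$. The member of $\Gamma_I$ at $u$ contains $\Sigma_B$. By~\eqref{eq:branch}, $\Delta_B$ can be substituted into it, and the result is $\Gamma_{I\cup B}$. So $L$ is $\Gamma_I$-decomposable throughout, and finally $\Gamma_I=\Delta$. \epf

\subsection{Lower Bounds on Width and Height}
For $R\subseteq\mathbb N^\Sigma$, let $L(R)$ be the set of strings whose vector of symbol counts lies in $R$. Then $L(R)^\Gamma=L(R')$, where $R'$ consists of the vectors that agree on each member of $\Gamma$ with some vector of $R$. We identify subsets of $\Sigma$ with $0/1$ vectors.

Let $\tau_0=0$. For $j\in[1,n]$, let $\tau_j$ be $0$ on $\Sigma_j$ and $j$ elsewhere. Up to a shift by one, $\tau_1,\ldots,\tau_n$ are the vectors of the candidate counter example of~\cite{LMWS}.

\begin{lemma}
\label{lem:tag}
Let $\Delta$ be prime, with $n\geq3$. Suppose that $\tau$ agrees with $\tau_{f(i)}$ on $\Sigma_i$ for each $i\in[1,n]$, where $0\leq f(i)\leq n$. Then $\tau=\tau_{f(i)}$ for some $i$, or else $\tau=0$ and $f(i)=i$ for all $i$.
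\end{lemma}
\pf Suppose $\tau(a)=j\geq1$. Then $a\notin\Sigma_j$. Whenever $a\in\Sigma_i$, we have $f(i)=j$, so $\tau=j$ on $\Sigma_i-\Sigma_j$. As $\Sigma-\Sigma_j$ is connected, $\tau=j$ on all of it, and $f(i)=j$ for every $i\neq j$. Since $n\geq3$, this happens for at most one $j$. Hence $\tau=\tau_j$.

If $\tau=0$, then $f(i)\in\{0,i\}$ for every $i$, by incomparability. \epf

For such $\Delta$, the language $L_\Delta=L(\{\tau_1,\ldots,\tau_n\})$ therefore satisfies
\begin{equation}
(L_\Delta)^\Delta=L_\Delta\cup\{\varepsilon\},\qquad
\varepsilon\in(L_\Delta)^\Gamma\iff\Gamma\leq\Delta.
\label{eq:tag}
\end{equation}

\begin{proposition}
\label{prop:width}
$\Delta$ has a reduction if and only if $\kappa<n$, and then the least width is $\kappa$.
\end{proposition}
\pf By Lemma~\ref{lem:blocks}, it suffices to show that every reduction has width at least $\kappa$. This is clear for $\kappa=2$. Otherwise take a block $B$ of size $\kappa$, and let $L=L_{\Delta[B]}$. By~\eqref{eq:restrict} and~\eqref{eq:tag}, $L^\Delta=L\cup\{\varepsilon\}\neq L$. So $\varepsilon\in L^{\Delta'}$ for some $\Delta'$ in the reduction. Each member of $\Delta'$ then meets $\Sigma_B$ inside a single $\Sigma_i$, $i\in B$. Since $\Delta\leq\Delta'$, there are at least $\kappa$ members. \epf

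\begin{lemma}
\label{lem:disc}
If $W\subseteq\Sigma$ is disconnected for $\Delta$, then every reduction contains a distribution for which $W$ is disconnected.
\end{lemma}
\pf The vectors of $L(\{\varnothing,W\})^\Gamma$ are the unions of components of $W$ for $\Gamma$. So $L(\{\varnothing,W\})$ is $\Gamma$-decomposable exactly when $W$ is connected for $\Gamma$. \epf

Let $\mathcal C$ be the set of all components of the sets $\Sigma-\Sigma_u$, $u\in[1,n]$, and put
\[
\lambda=\max_{v\in[1,n]}|\{C\in\mathcal C\mid v\in E(C)\}|.
\]

\begin{proposition}
\label{prop:height}
If $\Delta$ has a reduction of height $h$ and width $k$, then $\lambda\leq(k-1)h$ and $n\leq k^h$.
\end{proposition}
\pf Let $C$ be a component of $\Sigma-\Sigma_u$. We first show that some $\Delta'$ in the reduction {\em serves} $(u,C)$, meaning that no member of $\Delta'$ contains $\Sigma_u$ and meets $C$.

If there is $a\in\Sigma_u-N(C)$, apply Lemma~\ref{lem:disc} to $C\cup\{a\}$. Otherwise $N(C)=\Sigma_u$. Let $R$ consist of $C$ and the non-empty subsets of $\Sigma_u$, and put $L=L(R)$. A vector of $L^\Delta$ that meets $C$ must contain $C$ and avoid $N(C)$, because $C$ is connected. Hence $L^\Delta\subseteq L\cup\{\varepsilon\}$. Moreover, $\varepsilon\in L^\Gamma$ exactly when $\Gamma$ serves $(u,C)$. Since $\Delta$ serves $(u,C)$, so does some $\Delta'$.

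Now fix $v$. For each $C\in\mathcal C$ with $v\in E(C)$, choose a corresponding index $u_C$ and a distribution serving $(u_C,C)$. Suppose that $C\neq C'$ receive the same $\Delta'$. They touch, so $C\subseteq C'$ unless $\Sigma_{u_{C'}}$ meets $C$, and symmetrically. Hence no member of $\Delta'$ contains both $\Sigma_{u_C}$ and $\Sigma_{u_{C'}}$. No member contains both $\Sigma_{u_C}$ and $\Sigma_v$ either. So each $\Delta'$ is chosen at most $k-1$ times, which gives the first bound.

For the second bound, label each index $i$ by choosing, in each of the $h$ distributions, a member containing $\Sigma_i$. If $u\neq v$, some component $C$ of $\Sigma-\Sigma_u$ meets $\Sigma_v$. A distribution serving $(u,C)$ distinguishes the labels of $u$ and $v$. \epf

\section{Automatic Generation of Reductions}
\label{sec:gen}
The reduction of Lemma~\ref{lem:blocks} may have height $n-1$ when $\lceil\log n\rceil$ suffices. To do better, we divide the work into local tasks and let one distribution perform many of them.

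\subsection{Production of a Candidate Reduction}
In this section $K$ and $K'$ denote possibly empty sets, each contained in some sub-alphabet. Such a set $K'$ meets at most one component of $\Sigma-K$.

A component $C$ of $\Sigma-K$ is {\em full} if $N(C)=K$. It is {\em thick} if some $\Sigma_i$ contains $K$ and meets $C$. Thick components are full. Let $\T(K)$ be the set of thick components. Call $K$ a {\em junction} if $|\T(K)|\geq2$, and a {\em large junction} if $|\T(K)|\geq3$. Every junction is the intersection of two sub-alphabets, so there are at most $n^2$ of them.

\begin{lemma}
\label{lem:touch}
Let $K\neq K'$, $C\in\T(K)$ and $C'\in\T(K')$.
\begin{enumerate}
\item[(a)] If $C$ and $C'$ touch, then $K$ meets $C'$ or $K'$ meets $C$.
\item[(b)] If $K$ meets $C'$ and $K'$ avoids $C$, then $C\subseteq C'-K\subsetneq C'$.
\end{enumerate}
\end{lemma}
\pf (a) Otherwise $C\cup C'$ is connected and avoids $K\cup K'$. Then $C=C'$ and $K=N(C)=K'$.

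(b) $C$ is connected, avoids $K'$, and is adjacent to a symbol of $K\cap C'$. \epf

A {\em depth assignment} $d$ gives a positive integer $d(C)$ to each thick component of each large junction $K$, subject to $\sum_{C\in\T(K)}2^{-d(C)}\leq1$. By Kraft's inequality, we can build a binary tree with leaf set $\T(K)$ in which each internal node has two children and $C$ has depth at most $d(C)$. Every other junction receives the tree with two leaves.

A {\em task} $t$ consists of a set $K_t$, a union $W_t$ of members of $\T(K_t)$, and a coloring of $E(W_t)$ with colors from $[1,\kappa]$. There are two kinds.
\begin{enumerate}
\item Each internal node of the tree of a junction $K$ is a task with $K_t=K$. The set $W_t$ is the union of the leaves below the node. An index is colored according to the child whose leaves its sub-alphabet meets.
\item For a block $B$, put $K_B=\bigcap_{i\in B}\Sigma_i$. Suppose $|B|\geq3$. The sets $\Sigma_B-\Sigma_u$, $u\in B$, are connected, and any two of them meet a third sub-alphabet of $B$. So their union $\Sigma_B-K_B$ lies in one component $W_B\in\T(K_B)$. The block is a task with $K_t=K_B$ and $W_t=W_B$. Indices are colored by their branches.
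\end{enumerate}

Process the tasks in order of non-increasing $|W_t|$. Put each task $t$ in the first class that has no task $s$ with $W_s$ touching $W_t$. Within a class the colorings have disjoint domains. Combine them, give all other indices color~1, and merge the sub-alphabets of each color. This yields one cover $\Gamma\geq\Delta$ of size at most $\kappa$ for each class. Let $\mathcal P_d$ be the family of these covers.

Let $\beta_v$ count the junctions having a thick component that meets $\Sigma_v$, together with the blocks $B$ such that $|B|\geq3$ and $v\in E(W_B)$. Define
\[
\load_d(v)=\beta_v+\sum_{C:\,v\in E(C)}(d(C)-1),
\]
where $C$ ranges over the domain of $d$. At most $\load_d(v)$ tasks $t$ satisfy $v\in E(W_t)$.

\begin{lemma}
\label{lem:greedy}
$|\mathcal P_d|\leq\max_v\load_d(v)$.
\end{lemma}
\pf Given a task $t$, choose $\Sigma_v\supseteq K_t$ meeting $W_t$. It suffices to show that $v\in E(W_s)$ for every earlier task $s$ with $W_s$ touching $W_t$.

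If $K_s=K_t$, the two sets are nested, so $W_s\supseteq W_t$. Let $K_s\neq K_t$. If $W_s$ avoided $K_t$, then $K_s$ would meet a component $C$ of $W_t$, by Lemma~\ref{lem:touch}(a). Part (b) would give $W_s\subseteq C-K_s$, contrary to $|W_s|\geq|W_t|$. So $W_s$ meets $K_t\subseteq\Sigma_v$. \epf

\subsection{Reduction Validation}
\begin{proposition}
\label{prop:valid}
$\mathcal P_d$ is equivalent to $\Delta$ for every depth assignment $d$.
\end{proposition}
\pf One direction holds because $\Delta\leq\Gamma$ for all $\Gamma\in\mathcal P_d$. For the other, let $L$ be decomposable with respect to all these covers. Say that a cover {\em holds} if $L$ is decomposable with respect to it. Say that $K$ {\em splits off} $W\subseteq\Sigma-K$ if $(W\cup K,\Sigma-W)$ holds. The sets split off by $K$ include $\varnothing$ and are closed under complement in $\Sigma-K$. They are also closed under intersection, by substitution and Lemma~\ref{lem:order}.

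For a task $t$, let $W_{t,c}$ be the set of symbols of $W_t$ that occur in sub-alphabets of color $c$. The cover of the class of $t$ is below $(W_{t,c}\cup(\Sigma-W_t))_c$, so the latter holds. If $K_t$ splits off $W_t$, substitution into each member shows that
\begin{equation}
\big((W_{t,c}\cup K_t)_c,\ \Sigma-W_t\big)\quad\text{holds.}
\label{eq:task}
\end{equation}
We prove two statements by induction on $|K|$.
\begin{enumerate}
\item[(A)] $K$ splits off every component $C$ of $\Sigma-K$.
\item[(B)] $\Delta_B$ holds for every block $B$ with $K_B=K$.
\end{enumerate}
By Lemma~\ref{lem:blocks}, (B) completes the proof. There are three cases for (A).

{\em Case 1: $C$ is not full.} Then $C$ is a component of $\Sigma-N(C)$, and $N(C)\subsetneq K$. By induction $N(C)$ splits off $C$, and hence so does $K$.

{\em Case 2: $C$ is full but not thick.} Choose indices $u$ and $j$ with $K\subseteq\Sigma_u$ and $j\in E(C)$, as close as possible in the block tree. Then $u\notin E(C)$. Suppose that an index $l$ lies strictly between them. By minimality $\Sigma_l$ avoids $C$, so $l$ does not separate two indices that share a symbol of $C$. As $C$ is connected, $l$ separates $u$ from all of $E(C)$. Hence $K=N(C)\subseteq\Sigma_l$, contrary to minimality. So $u$ and $j$ belong to a common block $B$.

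Now $C$ is a component of $\Sigma-\Sigma_u$ that meets $\Sigma_j$. Since $B$ is prime, $C$ contains $\Sigma_B-\Sigma_u$. For $i\in B-\{u\}$ we thus have $\Sigma_i\subseteq C\cup K$ and $K\not\subseteq\Sigma_i$. In particular $K_B\subsetneq K$, so $\Delta_B$ holds by induction.

Put $Y=\bigcup_{i\in B-\{u\}}\Sigma^B_i$. By~\eqref{eq:branch}, $Y\cap\Sigma^B_u\subseteq K$. So $Y-K$ is a union of components of $\Sigma-K$, and $K$ splits it off. One of these components is $C$. Any other one, $D$, avoids $\Sigma_B$, so $E(D)$ lies in one branch $i\neq u$. Then $N(D)\subseteq\Sigma^B_i\cap\Sigma_u\subseteq\Sigma_i$, and $D$ is not full. Removing these components by Case~1 shows that $K$ splits off $C$.

{\em Case 3: $C$ is thick.} By Cases 1 and~2, $K$ splits off the union of $\T(K)$. If $K$ is not a junction, this union is $C$. Otherwise descend the tree of $K$. By~\eqref{eq:task}, if $K$ splits off the set at a node, it splits off the sets at both children.

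We turn to (B). If $|B|=2$, each $\Sigma^B_i-K$ is a union of components of $\Sigma-K$, so (A) suffices. If $|B|\geq3$, then (A) gives~\eqref{eq:task} for the task $B$. By (A) and substitution, we may replace its last member by the sets $D\cup K$, where $D\neq W_B$ ranges over the components of $\Sigma-K$. Each $D$ avoids $\Sigma_B$ and so lies in one $\Sigma^B_i$. The resulting cover is below $\Delta_B$. \epf

\subsection{Minimization of the Load}
We now find a best depth assignment. A {\em region} is $\Sigma$ or a thick component of a large junction. A large junction $K$ is {\em inside} a region $U$ if $U=\Sigma$ or $K$ meets $U$. By Lemma~\ref{lem:touch}(b), all members of $\T(K)$ are then proper subsets of $U$, except possibly one, which meets $N(U)$.

An {\em option} for $K$ in $U$ is a family $\M\subseteq\T(K)$ of subsets of $U$ that omits at most one member of $\T(K)$. We define numbers $g(U)$ by induction on $|U|$. The {\em cost} of an option is
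\[
\Big\lceil\log\sum_{C\in\M}2^{g(C)}\Big\rceil-
\begin{cases}1&\text{if }\M=\T(K),\\0&\text{otherwise.}\end{cases}
\]
Let $g(U)$ be the largest of the following numbers: $\beta_v$ for each $v\in E(U)$, and the least cost of an option for $K$ in $U$, for each $K$ inside $U$.

The cost of $\M$ is the least integer $c$ for which $K$ has admissible depths with $d(C)-1+g(C)\leq c$ on $\M$, and with depth~1 on the omitted component if there is one. To see this, put $d(C)=c+1-g(C)$ in Kraft's inequality. This is the classical formula for minimax trees~\cite{Gol76}. The difficulty here is that the components of different junctions overlap.

\begin{proposition}
\label{prop:dp}
$\min_d\max_v\load_d(v)=g(\Sigma)$, and a minimizing $d$ can be computed in polynomial time.
\end{proposition}
\pf {\em Lower bound.} Choose $d$ to minimize the maximum load and, subject to that, the total load. We claim:
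\begin{quote}
$(*)$ If $K,K'$ are large junctions, $C\in\T(K)$ meets $K'$, and $C'\in\T(K')$ meets $K$, then $d(C)=1$ or $d(C')=1$.
\end{quote}
Otherwise, reset both depths to~1 and add~1 to all other depths of $K$ and $K'$. Kraft's inequality is preserved. By Lemma~\ref{lem:touch}(b), the other members of $\T(K)$ lie in $C'$, and those of $\T(K')$ lie in $C$. So no load increases. A sub-alphabet that contains $K$ and meets $C$ also meets $C'$, and its load decreases. This contradiction proves $(*)$.

Define $\load_d^U(v)$ as $\load_d(v)$, but summing only over $C\subsetneq U$. We show by induction that
\[
\max_{v\in E(U)}\load_d^U(v)\geq g(U)\quad\text{if $U=\Sigma$ or $d(U)\geq2$.}
\]
The left side is at least $\beta_v$ for each $v\in E(U)$. Let $K$ be inside $U$. Since $K$ is large, at most one of its thick components has depth~1. By $(*)$, one that meets $N(U)$ must have depth~1. So $\M=\{C\in\T(K)\mid d(C)\geq2\}$ is an option in $U$. For some $C\in\M$, the number $d(C)-1+g(C)$ is at least the cost of $\M$. By induction, some $v\in E(C)$ has $\load_d^C(v)\geq g(C)$. Then $\load_d^U(v)$ is at least that cost.

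{\em Upper bound.} For each region $U$, in order of size, we construct depths $d_U$ for the large junctions inside $U$. Depths above~1 will occur only on subsets of $U$, and we will have $\load_{d_U}(v)\leq g(U)$ for $v\in E(U)$.

For each $K$ inside $U$, choose a cheapest option $\M_K$, with union $M_K$. Say that $K$ {\em handles} $K'$ if $K'=K$ or $K'$ meets $M_K$. We find a set $\mathcal K$ that handles all large junctions inside $U$, such that no two of the sets $M_K$, $K\in\mathcal K$, touch.

Start with $\mathcal K=\varnothing$. While some $K$ is unhandled, add it and delete every earlier $K'$ for which $M_{K'}$ touches $M_K$. Since $K$ was unhandled, it avoids $M_{K'}$. By Lemma~\ref{lem:touch}, $K'$ then meets some $C\in\M_K$, and $M_{K'}\subseteq C$. So $K$ handles everything that $K'$ did, and the handled set grows at every step.

At the end, the regions in $\bigcup_{K\in\mathcal K}\M_K$ are pairwise non-touching. Each large junction inside $U$ that is not in $\mathcal K$ is inside exactly one of them. No $K'\in\mathcal K$ is inside any of them, since $K'$ avoids $M_{K'}$, and $M_{K'}$ touches every set that $K'$ meets.

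Give each $K\in\mathcal K$ the depths that realize the cost of $\M_K$. Use $d_C$ for the junctions inside each $C\in\M_K$. An index $v\in E(U)$ lies in $E(C)$ for at most one such $C$. Its load is either $\beta_v$ or at most $d_U(C)-1+g(C)$, so it is at most $g(U)$.

There are polynomially many regions, and each takes polynomial time. The required assignment is $d_\Sigma$. \epf

\begin{lemma}
\label{lem:bound}
$g(\Sigma)\leq2\lambda+\log n$.
\end{lemma}
\pf We first show that $\beta_v\leq\lambda$. To each object counted by $\beta_v$ we assign a different member of $\mathcal C$ that meets $\Sigma_v$.

To a junction $K$ we assign its thick component $C$ meeting $\Sigma_v$. If $\Sigma_u\supseteq K$ meets another thick component, then $C$ is a component of $\Sigma-\Sigma_u$. So $C\in\mathcal C$, and $C$ determines $K=N(C)$.

For a block $B$, follow a path in $W_B$ from $\Sigma_v$ until it first reaches $\Sigma_B$, at a symbol $a$. Choose $u\in B$ with $a\notin\Sigma_u$. We assign the component $C$ of $\Sigma-\Sigma_u$ that contains $\Sigma_B-\Sigma_u$. It contains the path, and it has two properties.
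\begin{enumerate}
\item[(i)] $E(C)$ avoids branch $u$. Indeed, by~\eqref{eq:branch}, $\Sigma^B_u-\Sigma_u$ is a union of other components of $\Sigma-\Sigma_u$.
\item[(ii)] If $N(C)\subseteq\Sigma_j$, then $j$ is in branch $u$. Otherwise $j$ is in a branch $i\neq u$, and $N(C)\subseteq\Sigma_u\cap\Sigma_j\subseteq\Sigma_i$. But $N(C)$ contains $\Sigma_u\cap\Sigma_l$ for all $l\in B-\{u\}$. So $\Sigma_u-\Sigma_i$ meets no other sub-alphabet of $B$. This is impossible, as $B$ is prime and $|B|\geq3$.
\end{enumerate}
By (i) and (ii), $C$ is not a thick component of any junction. Suppose that $C$ also arises from a block $B'\neq B$ and $u'\in B'$. By (ii), $u'$ lies in branch $u$ of $B$, and hence so does all of $B'$. This contradicts (i), since $B'-\{u'\}\subseteq E(C)$. Thus $\beta_v\leq\lambda$.

Let $j_U(v)$ count the regions $C\subsetneq U$ with $v\in E(C)$. We claim that
\[
2^{g(U)}\leq\sum_{v\in E(U)}2^{\beta_v+j_U(v)}.
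\]
An option $\M$ of cost $c$ satisfies $2^c\leq2\sum_{C\in\M}2^{g(C)}$. The sets $E(C)$, $C\in\M$, are disjoint, and $j_U\geq j_C+1$ on $E(C)$. So the claim follows by induction. Finally $j_\Sigma(v)\leq\beta_v\leq\lambda$, which gives $2^{g(\Sigma)}\leq n4^\lambda$. \epf

\subsection{The Generation Procedure}
Given $\Delta$, the procedure is as follows.
\begin{enumerate}
\item Compute a block tree. If it has only one block, return NO.
\item Compute the junctions and the assignment $d$ of Proposition~\ref{prop:dp}.
\item Return $\mathcal P_d$, with non-maximal members and repetitions deleted.
\end{enumerate}

\begin{theorem}
\label{thm:gen}
The procedure runs in time polynomial in $n$ and $|\Sigma|$. It returns NO exactly when $\Delta$ has no reduction. Otherwise it returns a reduction of the least width $\kappa$, with the following guarantees.
\begin{enumerate}
\item[(a)] If $\kappa=2$, the reduction is optimal.
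\item[(b)] For every $\kappa$, its height is at most $3(\kappa-1)$ times the height of an optimal reduction.
\end{enumerate}
\end{theorem}
\pf By Propositions~\ref{prop:width}, \ref{prop:valid} and~\ref{prop:dp} and Lemma~\ref{lem:greedy}, the procedure is correct, takes polynomial time, and produces height at most $g(\Sigma)$. Let $\mathcal P$ be an optimal reduction, of height $h$. Lemma~\ref{lem:bound} and Proposition~\ref{prop:height} give
\[
g(\Sigma)\leq\big(2(\kappa-1)+\log\kappa\big)h\leq3(\kappa-1)h,
\]
which proves (b).

Now let $\kappa=2$. Let $W$ be a union of at least two thick components of a junction $K$. By Lemma~\ref{lem:disc}, $W$ is disconnected for some $(X,Y)\in\mathcal P$. So $W$ avoids $X\cap Y$ and meets both $X-Y$ and $Y-X$. These two sides do not touch, since $\Delta\leq(X,Y)$. Hence each component of $W$ lies on one side, and $K\subseteq X\cap Y$.

Splitting $\T(K)$ repeatedly in this way gives a binary tree for each junction, whose internal nodes are labeled by elements of $\mathcal P$. Consider distinct internal nodes $s,t$ such that $W_s$ and $W_t$ touch. If $K_s=K_t$, one node lies below the other. Its set is on one side of the other's label, so the labels differ. If $K_s\neq K_t$, then by Lemma~\ref{lem:touch}(a) we may assume that $K_s$ meets $W_t$. A common label $(X,Y)$ is impossible, because $X\cap Y$ would contain $K_s$ and avoid $W_t$.

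The leaf depths of these trees therefore form a depth assignment with all loads at most $h$. By Proposition~\ref{prop:dp}, $g(\Sigma)\leq h$. \epf

\begin{example}
\label{ex:gen}
Take $\Delta=(ab,bc,de,ef)$ from~\cite[Example~3]{LMWS}. Its junctions are $\varnothing$, $\{b\}$ and $\{e\}$. The sets of their tasks are $\Sigma$, $\{a,c\}$ and $\{d,f\}$. The last two do not touch and share a class. One possible output is $\{(abc,def),(abef,bcde)\}$.

If $n\geq3$ and all pairs of sub-alphabets have the same intersection, then $\kappa=2$ and there is one junction. Each of its $n$ thick components has $g(C)=1$, so the optimal height is $\lceil\log n\rceil$.
\end{example}

Part (a) cannot be extended to all distributions unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}
\label{thm:np}
Computing the height of an optimal reduction is NP-hard when $\kappa$ is unbounded.
\end{theorem}
\pf We reduce from bin packing with unary item sizes $s_1,\ldots,s_r$ and capacity $c$~\cite{GJ79}. After doubling all numbers and adding an item that fills a bin, we may assume that $2\leq s_j\leq c=s_1$ and $r\geq2$.

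Let $\Delta$ consist of $\Sigma_0=\{a_1,b_1,\ldots,a_r,b_r\}$ and, for each $j$, a path of $s_j$ two-symbol sub-alphabets from $a_j$ to $b_j$ through new symbols. Path $j$ and $\Sigma_0$ form a prime set $B_j$. These sets form a block tree, so $\kappa=c+1$.

Given a packing, form one cover for each bin. Keep the sub-alphabets on the paths of its items, and merge all the others. This cover has size at most $\kappa$. It lies between $\Delta$ and $\Delta_{B_j}$ for each item $j$ in the bin. By Lemma~\ref{lem:blocks}, these covers form a reduction.

Conversely, take a reduction of width $\kappa$, and fix $j$. The distribution $\Gamma=\Delta_{B_j}$ is prime and has size at least~3. Let $Z$ be the set of symbols not on path $j$. It is connected for $\Delta$ and meets $\Sigma_0$. All vectors of $L_\Gamma$ are constant on $Z$, and hence so are all vectors of $(L_\Gamma)^\Delta$. For such vectors, agreement on $\Sigma_0$ implies agreement on $\Sigma_0\cup Z$. So $(L_\Gamma)^\Delta=(L_\Gamma)^\Gamma$.

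By~\eqref{eq:tag}, some $\Delta'$ in the reduction satisfies $\Delta\leq\Delta'\leq\Gamma$. Every sub-alphabet on path $j$ is then a member of $\Delta'$. Assign item $j$ to $\Delta'$. One further member of $\Delta'$ contains $\Sigma_0$, so the items assigned to $\Delta'$ have total size at most $c$. The optimal height thus equals the least number of bins. \epf

\section{Complexity of Decomposability Verification}
\label{sec:ver}
For a fixed $\Delta$, the problem $\DEC(\Delta)$ asks whether the language of a given complete DFA with $m$ states is $\Delta$-decomposable. The problem $\INT(r)$ asks whether $r$ given DFAs over $\{0,1\}$, each with at most $m$ states, accept no common string. Constants may depend on $\Delta$ and $r$.

The product construction solves $\INT(r)$ in time $\mathcal O(m^r)$. We recall why SETH excludes time $\mathcal O(m^{r-\delta})$ for $r\geq2$ and $\delta>0$ (see~\cite{W16}). Divide the $\nu$ variables of a CNF formula into $r$ nearly equal groups. Let a string encode an assignment, followed by one group number for each clause. The $i$-th DFA stores the values of group $i$ and checks that they satisfy the clauses numbered $i$. It has $2^{\nu/r}$ states, up to a polynomial factor. So time $\mathcal O(m^c)$ for $\INT(r)$ decides satisfiability in time $2^{c\nu/r}$, up to a polynomial factor. SETH rules this out when $c<r$, and ETH rules it out when $c/r$ is sufficiently small.

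\subsection{Width at Least Three}
\begin{theorem}
\label{thm:equiv}
For every fixed $\Delta$ with $\kappa\geq3$, the problems $\DEC(\Delta)$ and $\INT(\kappa+1)$ are many-one reducible to each other in time $\mathcal O(m)$. Hence $\DEC(\Delta)$ is solvable in time $\mathcal O(m^{\kappa+1})$. Under SETH, it is not solvable in time $\mathcal O(m^{\kappa+1-\delta})$ for any $\delta>0$.
\end{theorem}

For the lower bound, all sub-alphabets must agree on a binary string. In a ring, two sub-alphabets share at most one symbol, so the string cannot simply be written with shared symbols. We encode each bit in the amounts by which some symbols run ahead of others.

For the next three lemmas, let $\Delta$ be prime with $n\geq3$, and write $P_i=P_{\Sigma_i}$. Then
\begin{equation}
|\Sigma_I\cap\Sigma_J|\geq2
\label{eq:two}
\end{equation}
for every partition of $[1,n]$ into non-empty sets $I,J$. Otherwise, say with $|I|\geq2$, choose $u\in I$ with $\Sigma_I\cap\Sigma_J\subseteq\Sigma_u$. The non-empty sets $\Sigma_I-\Sigma_u$ and $\Sigma_J-\Sigma_u$ would then disconnect $\Sigma-\Sigma_u$. In particular, $\Sigma$ is connected and $|\Sigma_i|\geq2$ for all $i$.

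Let $\Sigma=\{\sigma_1,\ldots,\sigma_q\}$ and $\rho=\sigma_1\cdots\sigma_q$. For a vector $\tau$, write $\sigma^\tau=\sigma_1^{\tau(\sigma_1)}\cdots\sigma_q^{\tau(\sigma_q)}$. Put
\begin{gather*}
\varphi(\sigma_r)=(n+1)2^r,\qquad\Phi=(n+1)2^q,\\
\Psi=q\Phi+1,\qquad\ell=\Phi+\Psi,\\
e_0=\rho^\ell,\qquad e_1=\sigma^\varphi\rho^\Psi\sigma^{\Phi-\varphi}.
\end{gather*}
Every symbol occurs $\ell$ times in each of $e_0$ and $e_1$.

\begin{lemma}
\label{lem:agree}
If $P_i(w)=P_i(e_{b_i})$ for all $i$, where $b_i\in\{0,1\}$, then $b_1=\cdots=b_n$.
\end{lemma}
\pf In any prefix of $e_0$ or $e_1$, the counts of two symbols differ by at most $\Phi$. The same therefore holds for adjacent symbols in any prefix of $w$. Choose a prefix of $w$ whose least count is $\Phi+1$, and let $c$ be its count vector. Since $\Sigma$ is connected, all counts lie between $\Phi+1$ and $\Psi$. So if $b_i=1$, the projection of this prefix onto $\Sigma_i$ ends within $P_i(\rho^\Psi)$. For either value of $b_i$, we obtain
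\begin{equation}
|c(a)-c(a')-b_i(\varphi(a)-\varphi(a'))|\leq1
\label{eq:drift}
\end{equation}
for all $a,a'\in\Sigma_i$.

Suppose that the $b_i$ are not all equal. Then some symbol lies in two sub-alphabets with different bits. By~\eqref{eq:two}, the incidence graph of indices and symbols stays connected when this symbol is deleted. So that graph has a simple cycle $a_0,i_1,a_1,\ldots,i_p,a_p=a_0$ on which the bits are not constant, with $p\leq n$. Summing~\eqref{eq:drift} around the cycle, with $i_{p+1}=i_1$, gives
\[
\Big|\sum_{l=1}^p(b_{i_l}-b_{i_{l+1}})\varphi(a_l)\Big|\leq n.
\]
The sum is $n+1$ times a non-empty signed sum of distinct powers of~2. Such a signed sum is non-zero, which is a contradiction. \epf

Write $w\approx w'$ if $P_i(w)=P_i(w')$ for all $i$. This is a cancellative congruence. Let $e(x)=e_{x_1}\cdots e_{x_k}$ for $x\in\{0,1\}^k$, and let $\eta_j=\sigma^{\tau_j+1}\rho$ for $0\leq j\leq n$. We have
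\begin{equation}
\eta_jy\approx\eta_{j'}y'\Rightarrow j=j',\qquad
e_by\approx e_{b'}y'\Rightarrow b=b'.
\label{eq:code}
\end{equation}
The first implication holds because the first $|\Sigma_i|$ runs of $P_i(\eta_jy)$ determine $\tau_j$ on $\Sigma_i$. For the second, $P_i(e_0)$ and $P_i(e_1)$ have equal lengths, and $e_0\not\approx e_1$ by Lemma~\ref{lem:agree}.

Given languages $A_0,\ldots,A_n\subseteq\{0,1\}^*$, define
\[
L=\{w\mid w\approx\eta_je(x)\text{ for some }j\text{ and }x\in A_j\}.
\]

\begin{lemma}
\label{lem:corr}
$L$ is $\Delta$-decomposable if and only if $A_1\cap\cdots\cap A_n\subseteq A_0$.
\end{lemma}
\pf Let $x\in A_1\cap\cdots\cap A_n$. Since $P_i(\eta_i)=P_i(\eta_0)$, we have $\eta_0e(x)\in L^\Delta$. By~\eqref{eq:code}, this string is in $L$ only if $x\in A_0$. This proves necessity.

Conversely, assume the inclusion and let $w\in L^\Delta$. For each $i$, write $P_i(w)=P_i(\eta_{f(i)}e(x^i))$ with $x^i\in A_{f(i)}$. A symbol $a\in\Sigma_i$ occurs $\tau_{f(i)}(a)+2+\ell|x^i|$ times in $w$, and $n+2<\ell$. The remainders modulo $\ell$ thus define a vector $\tau$ that agrees with $\tau_{f(i)}$ on each $\Sigma_i$. The quotients show that all $x^i$ have the same length, since $\Sigma$ is connected.

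Fix a position $p$ in these strings. For each symbol $a$, discard its first $\tau(a)+2+(p-1)\ell$ occurrences in $w$, keep the next $\ell$, and discard the rest. This operation commutes with projections. The result therefore has $i$-th projection $P_i(e_{x^i_p})$ for every $i$. By Lemma~\ref{lem:agree}, all $x^i$ equal one string $x$. Hence $w\approx\sigma^{\tau+1}\rho\,e(x)$.

Now apply Lemma~\ref{lem:tag}. If $\tau=\tau_{f(i)}$ for some $i$, then $w\in L$ because $x\in A_{f(i)}$. Otherwise $\tau=0$ and $x\in A_1\cap\cdots\cap A_n\subseteq A_0$, so again $w\in L$. \epf

The use of connectivity to keep a trace closure regular is familiar from trace theory~\cite{O85}. We need a linear bound on the number of states.

\begin{lemma}
\label{lem:dfa}
From DFAs with at most $m$ states for $A_0,\ldots,A_n$, a DFA for $L$ can be constructed in time $\mathcal O(m)$.
\end{lemma}
\pf Put $R=q^2\ell$. Suppose that $uw\approx y\,e(x)$, where $|u|=R$ and $y$ is some $\eta_j$ or $e_b$. In prefixes of $y\,e(x)$, any two counts differ by at most $\ell$. By connectivity, the counts in $u$ differ by at most $(q-1)\ell$, so all are at least $\ell$. Hence $P_i(y)$ is a prefix of $P_i(u)$ for every $i$. It follows that $u\approx yu'$. Here $u'$ is obtained from $u$ by deleting, for each symbol, as many initial occurrences as $y$ contains.

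The automaton has a rejecting sink and two kinds of states, each storing a buffer $u$ with $|u|<R$.
\begin{enumerate}
\item From a state $u$, it is to accept the strings $w$ with $uw\in L$. The initial state is $\varepsilon$.
\item From a state $(j,p,u)$, where $p$ is a state of the DFA for $A_j$, it is to accept the strings $w$ such that $uw\approx e(x)$ for some $x$ accepted from $p$.
\end{enumerate}
Each input symbol is appended to the buffer. Suppose that the buffer $u$ reaches length $R$. A state of the first kind factors $u\approx\eta_ju'$ and moves to $(j,p_0,u')$, where $p_0$ is the initial state for $A_j$. A state of the second kind factors $u\approx e_bu'$, advances $p$ by $b$, and keeps $u'$. If there is no such factorization, the automaton moves to the sink.

These transitions are correct by the first paragraph, \eqref{eq:code} and cancellation. Whether a state is accepting depends only on strings $x$ of length less than $R$. There are $\mathcal O(m)$ states, and each takes constant time to process. \epf

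{\em Proof of Theorem~\ref{thm:equiv}}: Take an instance of $\INT(\kappa+1)$. Let $A_0$ be the complement of its first language, and let $A_1,\ldots,A_\kappa$ be the others. Apply Lemmas~\ref{lem:corr} and~\ref{lem:dfa} to $\Delta[B]$ for a block $B$ of size $\kappa$. By~\eqref{eq:restrict}, the resulting language is $\Delta$-decomposable exactly when the given intersection is empty.

The other direction uses the renaming construction of~\cite{KMS12}. Let $\Delta_B=(X_1,\ldots,X_k)$, and add to $\Sigma$ a new symbol $(a,i)$ for each $a\notin X_i$. Let $\pi_0$ erase the new symbols. For $i\geq1$, let $\pi_i$ fix $X_i$, map each $(a,i)$ to $a$, and erase everything else.

The tuples $(\pi_0(z),\ldots,\pi_k(z))$ are exactly the tuples $(w,w_1,\ldots,w_k)$ with $P_{X_i}(w)=P_{X_i}(w_i)$ for all $i$. So $L$ is $\Delta_B$-decomposable exactly when
\[
\pi_0^{-1}(\Sigma^*-L)\cap\pi_1^{-1}(L)\cap\cdots\cap\pi_k^{-1}(L)=\varnothing.
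\]
Each of these languages has a DFA with $m$ states. Pad the list to length $\kappa+1$ with universal languages. Combine the instances for all blocks by an initial symbol that selects $B$, and encode the symbols in binary with a fixed length. By Lemma~\ref{lem:blocks}, this is the required instance, and its size is $\mathcal O(m)$. \epf

\begin{example}
The ring $(\{a_0,a_1\},\ldots,\{a_{n-1},a_0\})$, $n\geq3$, is prime, since deleting two consecutive symbols leaves a path. Its verification problem is therefore equivalent to $\INT(n+1)$. Moreover, $\DEC(\Delta)$ for any fixed $\Delta$ with $\kappa=n$ reduces in linear time to a single test for this ring.
\end{example}

\begin{corollary}
\label{cor:class}
Let $\mathcal D$ be a class of distributions. If $\kappa$ is bounded on $\mathcal D$, then decomposability of a given DFA with respect to a given $\Delta\in\mathcal D$ is decidable in polynomial time. Under ETH, the converse also holds.
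\end{corollary}
\pf For bounded $\kappa$, test each $\Delta_B$ directly. For unbounded $\kappa$, a polynomial bound of degree $c$ would, by Theorem~\ref{thm:equiv}, solve $\INT(r)$ in time $\mathcal O(m^c)$ for arbitrarily large $r$. This contradicts ETH. \epf

\subsection{Width Two}
For a cover with two members, a symmetry lets us replace an inclusion test by an equivalence test. Equivalence of two DFAs with $s$ states over an alphabet $\Omega$ is decidable in time $\mathcal O(|\Omega|s\,\alpha(s))$, where $\alpha$ is the inverse Ackermann function~\cite{HK71,T75}.

We use the $k$-Cycle Hypothesis~\cite{AHR} in the following form. For each $\delta>0$ there is a $k$ such that no randomized algorithm detects $k$-cycles in directed graphs with $\mu$ edges in time $\mathcal O(\mu^{2-\delta})$.

\begin{theorem}
\label{thm:two}
Fix $\Delta$ with $\kappa=2$, and let $\delta>0$.
\begin{enumerate}
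\item[(a)] $\DEC(\Delta)$ is solvable in time $\mathcal O(m^2\alpha(m))$.
\item[(b)] If two sub-alphabets share at least two symbols, then SETH excludes time $\mathcal O(m^{2-\delta})$. If two share at least one symbol, then the $k$-Cycle Hypothesis excludes it.
\item[(c)] If the sub-alphabets are pairwise disjoint, then time $\mathcal O(m\log m)$ suffices.
\end{enumerate}
\end{theorem}
\pf (a) By Lemma~\ref{lem:blocks}, it suffices to treat a cover $(X,Y)$. Let $S=X\cap Y$ and $\Omega=S\cup((\Sigma-S)\times\{1,2\})$. For $i,j\in\{1,2\}$, define a morphism $\pi_{ij}:\Omega^*\to\Sigma^*$ as follows. It fixes $S$, maps $(a,i)$ to $a$ for $a\in X-S$, maps $(a,j)$ to $a$ for $a\in Y-S$, and erases all other symbols. We claim that $L$ is $(X,Y)$-decomposable if and only if
\begin{equation}
\pi_{11}^{-1}(L)\cap\pi_{22}^{-1}(L)=\pi_{12}^{-1}(L)\cap\pi_{21}^{-1}(L).
\label{eq:swap}
\end{equation}
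The string $P_X(\pi_{ij}(z))$ does not depend on $j$, and $P_Y(\pi_{ij}(z))$ does not depend on $i$. So decomposability implies~\eqref{eq:swap}.

Conversely, let $P_X(w)=P_X(w_1)$ and $P_Y(w)=P_Y(w_2)$, with $w_1,w_2\in L$. In $w$, mark the symbols of $X-S$ by~1 and those of $Y-S$ by~2. Insert the $(Y-S)$-symbols of $w_1$, marked~1, at their positions relative to the $X$-symbols of $w$. Insert the $(X-S)$-symbols of $w_2$, marked~2, at their positions relative to the $Y$-symbols of $w$. The resulting string $z$ has $\pi_{11}(z)=w_1$, $\pi_{22}(z)=w_2$ and $\pi_{12}(z)=w$. So~\eqref{eq:swap} gives $w\in L$.

Each side of~\eqref{eq:swap} has a DFA with $m^2$ states. Their equivalence is tested in time $\mathcal O(|\Sigma|m^2\alpha(m))$.

(b) By the path condition, some block $\{i,j\}$ has the shared symbols in $S=\Sigma_i\cap\Sigma_j$. By~\eqref{eq:restrict}, we may work with $(\Sigma_i,\Sigma_j)$. Choose $a\in\Sigma_i-S$ and $b\in\Sigma_j-S$. For $A_1\subseteq\Sigma_i^*$ and $A_2\subseteq\Sigma_j^*$, the language $L=aA_1\cup bA_2$ is decomposable exactly when
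\[
P_S(A_1)\cap P_S(A_2)=\varnothing.
\]
Indeed, a string in this intersection lies in $L^\Delta-L$. If the intersection is empty, the two witnesses for any $w\in L^\Delta$ lie in the same part of the union, and $w$ equals one of them. For $|S|\geq2$, taking $A_1,A_2\subseteq S^*$ gives a linear time reduction from $\INT(2)$.

For a single symbol $c\in S$, we adapt the triangle construction of Potechin and Shallit~\cite{PS}. Take a directed graph with $\mu$ edges and vertices $1,\ldots,\nu$, where $\nu\leq2\mu$. As in color-coding~\cite{AYZ}, color the vertices randomly by residues modulo $k$, and keep the edges that increase the color by one. Every closed walk of length $k$ is now a cycle, and a given $k$-cycle survives with probability at least $k^{-k}$.

Build a nondeterministic automaton over $\{c\}$ with states $(v,l)$, $0\leq l\leq k$. It has a transition $(v,l)\to(v',l+1)$ for each remaining edge $(v,v')$ and each $l<k$. It also has transitions $(v,l)\to(v+1,l)$ for $v<\nu$ and $l\in\{0,k\}$. The initial state is $(1,0)$, and the final state is $(\nu,k)$. An accepting path that leaves layer~0 at $v$ and enters layer~$k$ at $v'$ has length $\nu+k-1+v-v'$. So $c^{\nu+k-1}$ is accepted exactly when a $k$-cycle remains.

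Make the automaton deterministic by letting it read $a^pc$ to take the $p$-th transition out of a state. This gives a DFA with $\mathcal O(k\mu)$ states for a language $A_1$. Taking $A_2=\{c^{\nu+k-1}\}$ completes the reduction.

(c) The empty language is decomposable. Otherwise find $w\in L$ with $|w|<m$, and put
\[
L_i=\{y\in\Sigma_i^*\mid P_{\Sigma-\Sigma_i}(w)\,y\in L\}.
\]
If $L$ is decomposable, then $L_i=P_i(L)$. So $L$ is decomposable exactly when it is the synchronous product of the $L_i$.

Minimize the $m$-state DFA of each $L_i$ in time $\mathcal O(m\log m)$~\cite{H71}, and let $m_i$ be the number of non-empty residuals of $L_i$. As the sub-alphabets are disjoint, the product has exactly $\prod_im_i$ non-empty residuals. Reject if this number is $0$ or exceeds $m$. Otherwise build the product, with one sink, and test equivalence. \epf

By Example~\ref{ex:gen} and the proof of (a), conditional decomposability needs only $\lceil\log n\rceil$ tests, each taking time $\mathcal O(|\Sigma|m^2\alpha(m))$. The algorithm of~\cite{KMS12} uses $n$ tests, each taking time $\mathcal O(|\Sigma|m^3)$.

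\section{Conclusions}
\label{sec:con}
Optimal reductions can be generated in polynomial time at width two, and the general problem is NP-hard. At each fixed width, the optimal height can be approximated within a constant factor. Under the stated hypotheses, the best exponent for verification is $\kappa+1$ when $\kappa\geq3$. When $\kappa=2$ it is $2$, or $1$ if the sub-alphabets are pairwise disjoint.

We do not know whether optimal reductions can be computed in polynomial time for each fixed $\kappa\geq3$, or whether the approximation factor can be made independent of $\kappa$. Our lower bounds on verification use languages that need not be prefix-closed, so they do not settle the prefix-closed case.

\end{document}
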